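# Low-brightness minimax risk for quartic Gaussian energy under block measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr showed that the quartic energy of an unknown centered single-mode Gaussian state, with occupation at least $a$, has minimax relative risk tending to $\rho(\lambda)=(1+2\sqrt\lambda)^{-2}$ when $a\to0$ and $Na^2\to\lambda$. The attaining estimator measures almost all $N$ copies jointly. We determine the price of measuring them in predetermined blocks of fixed size $k$. For each $\lambda\in(0,\infty)$, the lower and upper limiting risks equal $\rho((1-1/k)\lambda)$ up to an error exponentially small in $k$. To this accuracy, every block loses one copy. The upper bound uses a nonadaptive measurement. The lower bound covers every measurement separable across the blocks, including all classically adaptive ones. In particular, no fixed block size attains $\rho(\lambda)$. As $\lambda\to\infty$, the fraction of copies lost has order $\min\{1/k,\lambda^{-1/3}\}$, and it is asymptotic to $1/k$ when $k^3/\lambda\to\infty$. The main tool is a coefficient inequality for polynomials. It shows that a separable measurement which counts excitations accurately cannot distinguish coherent excitations from thermal ones.

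**Keywords.** Gaussian quantum states; quartic energy; minimax estimation; separable measurements; collective measurements.

**MSC 2020.** 62C20, 81P50, 81P15.

## 1 Introduction

The quartic energy of a centered Gaussian mode is

$$F=\langle (b^\dagger)^2b^2\rangle=2t^2+|c|^2,\qquad t=\langle b^\dagger b\rangle,\quad c=\langle b^2\rangle .$$

Schubr [9] found its minimax squared relative risk under an occupation floor $t\ge a$. When $a\to0$ and $Na^2\to\lambda$, that risk tends to $\rho(\lambda)=(1+2\sqrt\lambda)^{-2}$. The optimal measurement counts photon pairs that are coherent across almost the whole sample. Is a joint measurement of that size necessary, and how much is lost if only $k$ copies can be measured together?

For fixed $\lambda$, we show that the limiting risk with blocks of $k$ copies is

$$\rho\Big(\frac{k-1}{k}\,\lambda\Big)\tag{1}$$

up to an error exponentially small in $k$. Thus a block of $k$ copies is worth $k-1$ copies given to an unrestricted measurement.

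The formula has a simple interpretation. At $t=a$, the normalized target $NF/2$ tends to $\lambda+x$, where $x$ measures the squeezing. The collective measurement observes a Poisson count of mean $x$. Counting coherent pairs block by block also registers thermal pairs, and gives mean $x+\lambda/k$. This moves $\lambda/k$ out of the known part of the target and into the noisy part.

The difficulty is to show that no other strategy avoids this background. Such strategies do exist in a different regime. For fixed $k$ and large $\lambda$, one can learn the squeezing phase and then measure a phase-sensitive observable, at a loss much smaller than $1/k$. We show that the change between the two regimes occurs at block sizes of order $\lambda^{1/3}$.

The lower bound has three steps. First, each block is reduced to a qubit carrying a coherent or a thermal excitation. Second, the amplitude of a product measurement vector is a factored polynomial, and an inequality for its coefficients limits how well the two kinds of excitation can be distinguished. Third, a Gauss–Laguerre quadrature supplies a nearly least favorable prior.

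**Relation to earlier work.** The model, the curve $\rho$, the affine Poisson equalizer, its gamma prior and the occupation pilot come from [9]. That paper compares unrestricted measurements with heterodyne. The block law (1), the inequality behind it and the threshold for its validity are the contributions here.

Projecting several sensors onto a symmetric excitation is known to reduce incoherent background by the number of sensors. This was shown by Chen et al. [3] for dark-matter searches; see also Shu, Xu and Xu [10]. Our upper bound uses the same mechanism. Those papers analyze particular schemes for weak signals, whereas the converse below covers all separable processing across groups.

Tradeoffs between block size and copy complexity have been studied, at the level of orders, for finite-dimensional and Gaussian tomography [4, 5, 8]. Conlon, Suzuki, Lam and Assad [6] prove that a gap to the Holevo bound persists at every finite block size in local estimation of full-rank states. Our problem has one scalar target, unrestricted bias and a Poisson limit, and we identify the size of the gap. The single-copy procedure in Section 6 follows the two-stage method of Gill and Massar [7], as applied to purity by Bagan et al. [1]. Bézout matrices are classical, and moment-matching priors are standard in functional estimation [12].

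## 2 Experiment and main results

Write $u=|c|^2$. The parameter set consists of all $(t,c)$ with $t\ge a$ and $u\le t(t+1)$. Divide the $N$ copies into consecutive blocks of size $k$, the last possibly shorter.

Call a POVM *$k$-separable* if every effect lies in the ultraweak closure of the cone generated by tensor products of positive operators, one for each block. This class contains every protocol that measures the blocks in turn and chooses each measurement from earlier outcomes. It also contains all local operations with classical communication between blocks. For a real decision $Y$, put

$$R_k(N,a)=\inf_{Y\ k\text{-separable}}\ \sup_{t\ge a,\ u\le t(t+1)}\mathbb E_{t,c}\Big(\frac YF-1\Big)^2 .\tag{2}$$

Let $R_k^-(\lambda)$ and $R_k^+(\lambda)$ be the lower and upper limits of (2) as $a\to0$ and $Na^2\to\lambda\in(0,\infty)$, with $k$ fixed. By [9, Theorem 2.1], the unrestricted risk tends to $\rho(\lambda)$. The zero decision has risk $1=\rho(0)$. We can therefore define the *lost fractions* $\eta_k^\pm(\lambda)\in[0,1]$ by

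$$R_k^\pm(\lambda)=\rho\big((1-\eta_k^\pm(\lambda))\lambda\big).\tag{3}$$

If $k$ divides $k'$, then $R_{k'}\le R_k$. Below, $C$ denotes an absolute constant, and subscripts indicate any further dependence.

**Theorem 2.1 (One copy per block).** *For every $\lambda\in(0,\infty)$ there is $C_\lambda$ such that, for all $k\ge1$,*

$$\rho\big((1-1/k)\lambda\big)-C_\lambda e^{-k/C_\lambda}\le R_k^-(\lambda)\le R_k^+(\lambda)\le\rho\big((1-1/k)\lambda\big).\tag{4}$$

*The upper bound holds for a nonadaptive measurement.*

**Corollary 2.2.** *For every $k$ and $\lambda$, $R_k^-(\lambda)>\rho(\lambda)$. Along a sequence with $a\to0$ and $Na^2\to\lambda$, blocks of size $k_N$ give $R_{k_N}(N,a)\to\rho(\lambda)$ if and only if $k_N\to\infty$.*

*Proof.* By convexity, $\rho((1-1/k)\lambda)-\rho(\lambda)\ge\lambda|\rho'(\lambda)|/k$. This exceeds the error in (4) for large $k$, and every $k$ has a large multiple. The strict inequality follows, and with it the necessity of $k_N\to\infty$. Conversely, if $k_N\to\infty$, cut the blocks into pieces of a fixed size $k$, discarding $o(N)$ copies. Apply the upper bound in (4), and then let $k\to\infty$. □

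**Theorem 2.3 (Cube-root threshold).** *For all $\lambda\ge36$ and $k\ge1$,*

$$C^{-1}\min\{1/k,\lambda^{-1/3}\}\le\eta_k^-(\lambda)\le\eta_k^+(\lambda)\le\min\{1/k,C\lambda^{-1/3}\},\tag{5}$$

$$k\,\eta_k^-(\lambda)\ge1-C\Big(\frac1k+\frac{\lambda}{k^3}\Big).\tag{6}$$

Thus, as $\lambda\to\infty$, $k\eta_k^\pm\to1$ if $k^3/\lambda\to\infty$, and $k\eta_k^\pm\to0$ if $k^3/\lambda\to0$. In these statements the limit $a\to0$ is taken first.

### 2.1 The attaining procedure

For $A>0$, put $s=(2\sqrt A)^{-1}$, $r=As$, $\sigma=1+s$ and $d_A=1/\sigma$. The equalizer of [9] is

$$\delta_A(i)=A+\frac{i+r}{\sigma}=d_A\,i+A(2-d_A).\tag{7}$$

Set $d_0=0$ and $\delta_0=0$. If a random variable $I$ has mean and variance both equal to $\theta$, then $4As^2=1$ gives

$$\mathbb E\big(\delta_A(I)-A-\theta\big)^2=\frac{\theta+s^2(A-\theta)^2}{\sigma^2}=\rho(A)(A+\theta)^2 .\tag{8}$$

On one block, define

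$$K=\sum_{i=1}^kb_i^\dagger b_i,\qquad Q=\sum_{i=1}^kb_i^2,\qquad O=\frac{Q^\dagger Q}{2k}.$$

Count photons on $m=k\lceil N\sqrt a/k\rceil$ copies, and let $\tau$ be the mean count. Measure $O$ on each remaining complete block. Let $N'$ be the number of copies in those blocks, and let $I$ be the sum of the outcomes. The decision is

$$\widehat Y=\frac2{N'}\,\delta_{A(\tau)}(I),\qquad A(t)=(1-1/k)N't^2 .\tag{9}$$

For $k=2$, $O$ is the product of the photon numbers in the modes $(b_1\pm ib_2)/\sqrt2$. A balanced beam splitter and photon counting therefore achieve limiting risk at most $\rho(\lambda/2)$.

## 3 A coefficient inequality

For complex numbers $u_i,v_i$, let

$$f(z)=\prod_{i=1}^n(u_i+v_iz)=\sum_jf_jz^j,\qquad g_i(z)=v_iz\prod_{i'\ne i}(u_{i'}+v_{i'}z)=\sum_jg_{ij}z^j .$$

Coefficients outside their natural range are zero. Put $w_j=|f_j|^2$ and $w'_j=\sum_i|g_{ij}|^2$.

**Lemma 3.1.** *For every integer $m$,*

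$$\sum_j(jw_j-w'_j)_+\le\sum_j(w'_j-jw_j)+27\sum_j(j-m)^2w_j .\tag{10}$$

*Proof.* If $f=0$, all the $g_i$ vanish. Otherwise rescale one factor so that $\sum w_j=1$. Write $V=\sum(j-m)^2w_j$ and $\gamma_j=|f_j|$.

*A Bézout identity.* The functions $\phi_i=g_i/f$ satisfy $(z-y)\phi_i(z)\phi_i(y)=z\phi_i(y)-y\phi_i(z)$, and their sum is $zf'/f$. Hence

$$(z-y)\sum_ig_i(z)g_i(y)=zy\,[f(z)f'(y)-f'(z)f(y)].$$

Let $B_{jh}=\sum_ig_{ij}g_{ih}$, with no complex conjugation. Comparing coefficients gives $B_{0h}=0$ and

$$B_{jh}=jf_jf_h-(h+1)f_{j-1}f_{h+1}+B_{j-1,h+1}.$$

Iterate this for $j\le h$ and use symmetry. The result is

$$B_{jh}=\min(j,h)f_jf_h-H_{jh},\qquad H_{jh}=\sum_{\substack{j'+h'=j+h\\ j'<\min(j,h)}}(h'-j')f_{j'}f_{h'} .\tag{11}$$

*The remainder.* We claim that

$$\sum_{j,h}\gamma_j\gamma_h|H_{jh}|\le8V.\tag{12}$$

Use $h'-j'\le|h'-m|+|j'-m|$. For the first term, fix $j'<j$ and sum over $h$, which determines $h'$. Cauchy–Schwarz bounds the sum of $\gamma_h|h'-m|\gamma_{h'}$ by $\sqrt V$. For the second term, fix $h<h'$ and sum over $j$ in the same way. The left side of (12) is thus at most $2\sqrt V\sum_{j<h}\gamma_j\gamma_h$.

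Let $\Gamma=\sum_{j\ne m}\gamma_j$. Cauchy–Schwarz gives $\Gamma\le\pi\sqrt{V/3}$. Carlson's inequality [2] states that nonnegative sequences $(x_e)_{e\ge1}$ satisfy $(\sum x_e)^4\le\pi^2\sum x_e^2\sum e^2x_e^2$. Applied on each side of $m$, it gives $\Gamma^2\le2\pi\sqrt{(1-\gamma_m^2)V}$. Therefore

$$\sum_{j<h}\gamma_j\gamma_h\le\gamma_m\Gamma+\frac{\Gamma^2}2\le\pi\sqrt V\Big(\frac{\gamma_m}{\sqrt3}+\sqrt{1-\gamma_m^2}\Big)\le\frac{2\pi}{\sqrt3}\sqrt V\le4\sqrt V .$$

This proves (12).

*Completing a square.* Put $\theta_i=\sum_h\overline{f_h}\,g_{ih}$, so that $\sum_i|\theta_i|^2\le\sum_hw'_h$. Expanding $\sum_i|g_{ij}-\overline{\theta_i}f_j|^2\ge0$ gives

$$w'_j\ge2\,\Re\sum_hB_{jh}\overline{f_jf_h}-w_j\sum_hw'_h .$$

Insert (11) and use $2\min(j,h)=j+h-|j-h|$. With $D=\sum_h(w'_h-hw_h)$, we obtain

$$jw_j-w'_j\le w_jD+e_j,\qquad e_j=w_j\sum_h|j-h|w_h+2\gamma_j\sum_h\gamma_h|H_{jh}| .$$

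Since $|j-h|\le(j-m)^2+(h-m)^2$ for integers, (12) shows that $\sum e_j\le18V$. Summing over $j$ gives $-D\le D+18V$, so $D_+\le D+9V$. Summing positive parts now bounds the left side of (10) by $D_++18V\le D+27V$. □

## 4 The block boundary experiment

Fix $k$ and $\lambda$, and put $\mu=\lambda/k$ and $n=\lceil N/k\rceil$. For a lower bound we may supply $kn$ copies.

### 4.1 Reduction to qubits

Let $\varrho_a$ be the thermal state of occupation $a$, and let $q=a/(1+a)$. For $x\ge0$ and a phase $\phi$, obtain $\varrho_{x,\phi}$ from $\varrho_a$ by applying the squeezer

$$\exp\big\{(\zeta (b^\dagger)^2-\bar\zeta b^2)/2\big\},\qquad \zeta=e^{i\phi}\sqrt{2x/(kn)} .$$

This state has $t=a+(2a+1)\sinh^2|\zeta|\ge a$ and $|c|=(2a+1)\sinh|\zeta|\cosh|\zeta|$. Its target does not depend on $\phi$, and $NF/2\to\lambda+x$.

Define the qubit state

$$\omega_{x,\phi}=(1-\epsilon)|\psi\rangle\langle\psi|+\epsilon|1\rangle\langle1|,\qquad |\psi\rangle=\sqrt{1-x/n}\,|0\rangle+e^{i\phi}\sqrt{x/n}\,|1\rangle,\tag{13}$$

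where $\epsilon=q^2/(1+q^2)$. Note that $n\epsilon\to\mu$.

**Lemma 4.1.** *There is a channel $\Lambda$ from a qubit to one block, depending only on $a$ and $k$, with the following property. For fixed $x$, uniformly in $\phi$, the trace distance between $\varrho_{x,\phi}^{\otimes kn}$ and $\Lambda(\omega_{x,\phi})^{\otimes n}$ is $O(\sqrt a)$.*

*Proof.* Identify $|0\rangle$ with the block vacuum and $|1\rangle$ with $Q^\dagger|0\rangle/\sqrt{2k}$. Complete these vectors to an orthonormal eigenbasis $(e_i)$ of $K$, with $e_0=|0\rangle$. The thermal block is $(1-q)^kq^K=\sum_i\kappa_i|e_i\rangle\langle e_i|$, so

$$\varrho_a^{\otimes k}=\kappa\,\omega_{0,0}+(1-\kappa)\varrho',\qquad \kappa=(1-q)^k(1+q^2),$$

for a state $\varrho'$. Set $\Lambda(\omega)=\kappa\omega+(1-\kappa)(\operatorname{Tr}\omega)\varrho'$.

Let $U=\exp\{(\zeta Q^\dagger-\bar\zeta Q)/2\}$. The states $\varrho_{x,\phi}^{\otimes k}$ and $\Lambda(\omega_{x,\phi})$ have the purifications

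$$\sum_i\sqrt{\kappa_i}\,Ue_i\otimes e_i,\qquad \sqrt{\kappa_0}\,\psi\otimes e_0+\sum_{i\ne0}\sqrt{\kappa_i}\,e_i\otimes e_i .$$

Since $|\zeta|=O(a)$, Taylor's formula gives $\|Ue_0-\psi\|=O(a^2)$ and $\|(U-1)e_i\|\le O(a)\|(K+k)e_i\|$. Also $\sum_{i\ne0}\kappa_i\|(K+k)e_i\|^2=O(a)$. The squared distance between the purifications is therefore $O(a^3)$. Their $n$-fold products have overlap of modulus $1-O(na^3)=1-O(a)$, which proves the claim. □

A $k$-separable POVM pulls back through $\Lambda^{\otimes n}$ to a POVM on $n$ qubits. Each resulting effect is a finite sum of positive rank-one product operators, because that cone is closed in finite dimension. We call such a qubit POVM separable.

Define a state $\Pi_{l,j}$ as follows. Choose $l$ qubits uniformly at random and put them in $|1\rangle$. Put the others in the normalized symmetric state with $j$ excitations. We call $l$ the *thermal count* and $j$ the *coherent count*. Averaging the common phase gives

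$$\int_0^{2\pi}\omega_{x,\phi}^{\otimes n}\,\frac{d\phi}{2\pi}=\sum_{l,j}\mathrm{Bin}(n,\epsilon)\{l\}\ \mathrm{Bin}(n-l,x/n)\{j\}\ \Pi_{l,j}.\tag{14}$$

### 4.2 Accurate counting hides the kind of excitation

**Lemma 4.2.** *Let $P_{l,j}$ be the outcome law of a separable POVM in the state $\Pi_{l,j}$, and let $S$ be a bounded real statistic. Fix $0\le l<n$ and $0<p<1$, and put $\pi_j=\mathrm{Bin}(n-l,p)\{j\}$. Then*

$$\sum_{j\ge1}j\pi_j\,\mathrm{TV}(P_{l,j},P_{l+1,j-1})\le108\sum_j\pi_j\int(S-l-j)^2\,dP_{l,j}.\tag{15}$$

*Proof.* We first show that, for every separable effect $E$ and integer $m$,

$$\sum_{j\ge1}j\pi_j\big[\operatorname{Tr}E(\Pi_{l,j}-\Pi_{l+1,j-1})\big]_+\le\sum_{j\ge1}j\pi_j\operatorname{Tr}E(\Pi_{l+1,j-1}-\Pi_{l,j})+27\sum_j(j-m)^2\pi_j\operatorname{Tr}E\,\Pi_{l,j}.\tag{16}$$

Suppose that $l=0$ and $E=|e\rangle\langle e|$, with $\langle e|=\bigotimes_i(u_i\langle0|+v_i\langle1|)$. Apply Lemma 3.1 to the coefficients $u_i\sqrt{1-p}$ and $v_i\sqrt p$. Since $n\binom{n-1}{j-1}=j\binom nj$,

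$$w_j=\pi_j\operatorname{Tr}E\,\Pi_{0,j},\qquad w'_j=j\pi_j\operatorname{Tr}E\,\Pi_{1,j-1}.$$

This is (16) in the present case. For general $l$, contract $\langle e|$ with $|1\rangle$ on a set of $l$ qubits. Apply the case just proved to the remaining product vector, and average over the set. The positive part is subadditive, so (16) survives this average and extends to sums of product operators.

Let $[S]$ be the integer nearest to $S$. Take a finite partition of the outcomes with $[S]$ constant on each cell. Apply (16) to each cell with $m=[S]-l$, and add. The first term on the right sums to zero because the effects sum to the identity. The supremum of the left side over partitions is the left side of (15). Finally, $|[S]-l-j|\le2|S-l-j|$. □

### 4.3 The limiting decision problem

**Lemma 4.3.** *There are probability laws $P_{l,j}$ on $\mathbb R$, for $l,j\ge0$, with the following properties. Let $L\sim\mathrm{Pois}(\mu)$ and $J\sim\mathrm{Pois}(x)$ be independent, and draw $W$ from $P_{L,J}$. For every $x>0$,*

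$$\mathbb E_x(W-\lambda-x)^2\le R_k^-(\lambda)\,(\lambda+x)^2 .\tag{17}$$

*With $\Delta_{l,j}=\mathrm{TV}(P_{l,j+1},P_{l+1,j})$, every affine function $S$ of $W$ satisfies*

$$x\,\mathbb E_x\Delta_{L,J}\le108\,\mathbb E_x(S-L-J)^2 .\tag{18}$$

*Proof.* Choose a sequence of budgets and $k$-separable estimators $Y$ whose maximum risks tend to $R_k^-(\lambda)$. Pull them back to qubits, and consider the law of $NY/2$ in the state $\Pi_{l,j}$. Along a subsequence, all these laws converge weakly on $[-\infty,\infty]$.

The binomial weights in (14) converge to Poisson weights. By Lemma 4.1, the limiting relative loss, truncated at any finite level, has expectation at most $R_k^-(\lambda)$. Monotone convergence gives (17). In particular, the limiting laws have no mass at infinity.

For a truncated affine function of the decision, take $p=x/n$ in (15). The right side converges. Total variation is lower semicontinuous under weak convergence, so Fatou's lemma applies on the left. Use $j\,\mathrm{Pois}(x)\{j\}=x\,\mathrm{Pois}(x)\{j-1\}$ and average over $l$. Dominated convergence, justified by (17), removes the truncation. □

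Now let the parameter be a finitely supported random variable $X>0$, independent of $L$. Put

$$x_*=\mathbb E[X\mid J=0],\qquad \beta=\frac{\mu J}{X}-L,\qquad \mathcal T=\mathbb E\Big[\beta^2;\ |\beta|>\frac{x_*}{3456\mu}\Big].$$

The variable $\beta$ is $\mu$ times the score for trading thermal intensity for coherent intensity at fixed total. The next lemma shows that an estimator gains little by correlating with it.

**Lemma 4.4.** *If $S$ is an affine function of $W$ and $Z=S-L-J$, then*

$$\mathbb E[\beta Z]\le\tfrac14\mathbb EZ^2+2\mathcal T .\tag{19}$$

*Proof.* By Cauchy–Schwarz, $\mathbb E[X\mid J=j]=\mathbb E[X^{j+1}e^{-X}]/\mathbb E[X^je^{-X}]$ is nondecreasing in $j$. Averaging (18) therefore gives $x_*\mathbb E\Delta_{L,J}\le108\,\mathbb EZ^2$.

Let $M=x_*/(1728\mu)$, and let $\bar Z$ be the projection of $Z$ onto $[-M,M]$. Write $z_{l,j}=\mathbb E[\bar Z\mid L=l,J=j]$. The quantities $z_{l,j+1}$ and $z_{l+1,j}$ are integrals of the same function of $W$, so they differ by at most $2M\Delta_{l,j}$. The Poisson shift identity gives

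$$\mathbb E[\beta\bar Z]=\mu\,\mathbb E[z_{L,J+1}-z_{L+1,J}]\le2M\mu\,\mathbb E\Delta_{L,J}\le\tfrac18\mathbb EZ^2 .$$

Next, $|Z-\bar Z|\le\min\{|Z|,Z^2/(4M)\}$. Hence $|\beta(Z-\bar Z)|$ is at most $Z^2/8$ when $|\beta|\le M/2$, and at most $Z^2/8+2\beta^2$ otherwise. Adding the two estimates proves (19). □

### 4.4 The critical lower bound

We may assume that $k$ is large in terms of $\lambda$, since the other values are absorbed into $C_\lambda$. Use the constants $s,r,\sigma$ of (7) with $A=\lambda-\mu\in[\lambda/2,\lambda]$. They are bounded above and away from zero in terms of $\lambda$.

Write $\Theta=X+\mu$, so that the target is $A+\Theta$. The gamma prior for the equalizer would give positive mass to the impossible values $\Theta<\mu$. We replace it by a quadrature.

Let $\nu$ be the gamma law with density proportional to $y^{r-1}e^{-\sigma y}$. Let $\nu_h$ be its $h$-point Gaussian quadrature. This probability measure integrates polynomials of degree at most $2h-1$ exactly. Its nodes $y_i$ are positive, and the numbers $\sigma y_i$ are the zeros of the Laguerre polynomial $L_h^{(r-1)}$ [11, §§3.4 and 5.1]. We need two further facts.

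- The two lowest coefficients of $L_h^{(r-1)}$ give $\sum_i(\sigma y_i)^{-1}=h/r$. Thus every node is at least $r/(\sigma h)$.
- Every moment of $\nu_h$ is at most the corresponding moment of $\nu$. Indeed, the Hermite interpolant of a monomial at the doubled nodes has degree at most $2h-1$ and lies below that monomial on $(0,\infty)$.

Choose $h=\lfloor r/(2\sigma\mu)\rfloor$, which is at least $k/C_\lambda$. Give $\Theta$ the law proportional to $e^y\nu_h(dy)$. Then

$$X\ge\mu,\qquad \Theta\le2X,\qquad x_*=\frac r\sigma-\mu\ge\frac r{2\sigma}.$$

The moment comparison also gives

$$\mathbb E(1+s/2)^{L+J}=\mathbb Ee^{s\Theta/2}\le\int e^{(1+s/2)y}\,\nu(dy)=(2\sigma/s)^r\le C_\lambda .\tag{20}$$

Define $S$ by $W=\delta_A(S)$, and put

$$Z=S-L-J,\qquad \xi=L+J+r-\sigma\Theta,\qquad \chi=\frac{\Theta J}{X}+r-\sigma\Theta .$$

Then $\sigma(W-\lambda-X)=Z+\xi$ and $\xi=\chi-\beta$. By (8), $\mathbb E\xi^2=\sigma^2\rho(A)\,\mathbb E(\lambda+X)^2$.

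For the polynomial $p(y)=(y-\mu)^j$, the expectation $\mathbb E[\chi;J=j]$ is a constant multiple of

$$\int\big[yp'(y)+(r-\sigma y)p(y)\big]\,\nu_h(dy).$$

If $j\le2h-2$, we may replace $\nu_h$ by $\nu$. The integral then vanishes, because it is proportional to $\int_0^\infty(y^re^{-\sigma y}p)'\,dy$. Given $J$, the variable $Z$ is independent of $X$. Consequently

$$2\,\mathbb E[Z\chi]=2\,\mathbb E[Z\chi;J\ge2h-1]\ge-\tfrac12\mathbb EZ^2-2\,\mathbb E[\chi^2;J\ge2h-1].$$

Expand $(Z+\xi)^2$ and use this bound together with Lemma 4.4. The terms in $\mathbb EZ^2$ cancel, leaving

$$\sigma^2\mathbb E(W-\lambda-X)^2\ge\sigma^2\rho(A)\,\mathbb E(\lambda+X)^2-2\,\mathbb E[\chi^2;J\ge2h-1]-4\mathcal T .\tag{21}$$

We have $|\chi|\le2J+r+\sigma\Theta$ and $|\beta|\le L+J$. Both thresholds, $2h-1$ and $x_*/(3456\mu)$, are at least $k/C_\lambda$. By (20) and Cauchy–Schwarz, the last two terms in (21) are at most $C_\lambda e^{-k/C_\lambda}$ in absolute value. Apply (17) and divide by $\sigma^2\mathbb E(\lambda+X)^2\ge\lambda^2$. This proves the lower bound in (4).

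## 5 Uniform attainment

For $k=1$ the zero decision suffices. Fix $k\ge2$ and take $a\le1$. All estimates in this section are uniform over the full parameter set.

### 5.1 Known occupation

Wick's formula gives $\langle Q^\dagger Q\rangle=2kt^2+k^2u$. Hence

$$\theta:=\mathbb EI=\frac{N't^2}{k}+\frac{N'u}{2},\qquad A(t)+\theta=\frac{N'F}{2}.$$

The commutator $[Q,Q^\dagger]=4K+2k$ gives

$$O^2=O+\frac{4Q^\dagger KQ+(Q^\dagger)^2Q^2}{4k^2}.$$

By Wick's formula, $\langle Q^\dagger KQ\rangle$ is a linear combination of $t^3$ and $tu$. Likewise, $\langle(Q^\dagger)^2Q^2\rangle$ is a linear combination of $t^4$, $t^2u$ and $u^2$. Therefore

$$\operatorname{Var}I\le\theta+C_kN'(tF+F^2).\tag{22}$$

Let $Y_t$ be the decision (9) with $\tau$ replaced by $t$. The calculation (8), together with $t/F\le1/(2a)$, yields

$$\mathbb E(Y_t/F-1)^2\le\rho(A(t))+\frac{C_k}{N'a}\le\rho(A(a))+\frac{C_k}{N'a}.\tag{23}$$

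The right side tends to $\rho((1-1/k)\lambda)$.

### 5.2 Estimating the occupation

One photon count has variance $t(t+1)+u\le2t(t+1)$. Its fourth moment is at most $C(t+t^4)$, by normal ordering and $u\le t(t+1)$. Thus $\varepsilon=\tau/t-1$ satisfies

$$\mathbb E\varepsilon^4\le C(ma)^{-2}\qquad\text{whenever }ma\ge1.\tag{24}$$

In the critical regime $ma\ge Na^{3/2}\to\infty$.

The function $t\mapsto d_{A(t)}$ has the form $vt/(1+vt)$ with $v>0$. It follows that $|d_{A(\tau)}-d_{A(t)}|\le|\varepsilon|$, and hence

$$\frac{|\widehat Y-Y_t|}{F}\le|\varepsilon|\,\frac{I}{A(t)+\theta}+5|\varepsilon|+2\varepsilon^2 .$$

By (22), $I/(A(t)+\theta)$ has uniformly bounded second moment. It is independent of $\varepsilon$. The right side therefore tends to zero in $L^2$, by (24). Together with (23) and the triangle inequality, this completes the proof of Theorem 2.1.

## 6 The cube-root threshold

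Throughout this section $\lambda\ge36$.

### 6.1 A lower bound uniform in the budget

Work in the experiment of Lemma 4.3. We claim that, for every $x>0$ and every affine function $S$ of $W$,

$$\mathbb E_x(S-J)^2\ge\mu\Big(1-\frac{C\mu}{x}-\frac{C\mu^3}{x^2}\Big).\tag{25}$$

This is trivial for $x<\mu$ when $C\ge1$. For $x\ge\mu$, put $\theta=x+\mu$. Apply Lemma 4.4 with $X=x$ to the affine statistic $\theta S/x$, so that

$$Z=\frac{\theta S}x-L-J,\qquad Z-\beta=\frac\theta x(S-J).$$

The lemma gives $\mathbb E(Z-\beta)^2\ge\mathbb E\beta^2-4\mathcal T$. Since $\mathbb E\beta^2=\mu\theta/x$,

$$\mathbb E_x(S-J)^2\ge\frac{\mu x}{\theta}-4\mathcal T .$$

The centered variable $\beta$ has second cumulant $\mu+\mu^2/x$ and fourth cumulant $\mu+\mu^4/x^3$, each at most $2\mu$. Hence $\mathbb E\beta^4\le2\mu+12\mu^2$, and $\mathcal T\le C\mu^3(1+\mu)/x^2$. This proves (25).

Now use the constants of (7) with $A=\lambda$. Let $X$ be gamma distributed with shape $r$ and rate $s$, and define $S$ by $W=\delta_\lambda(S)$. The posterior mean of $\lambda+X$ given $(L,J)$ is $\delta_\lambda(J)$. Orthogonality and (8) give

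$$\mathbb E(W-\lambda-X)^2=\rho(\lambda)\,\mathbb E(\lambda+X)^2+\sigma^{-2}\,\mathbb E(S-J)^2 .$$

Here $\mathbb E(\lambda+X)^2=4\lambda^2+2\lambda^{3/2}$, so

$$\frac{1}{\sigma^2\mathbb E(\lambda+X)^2}=\frac{2}{\sqrt\lambda\,(1+2\sqrt\lambda)^3}=|\rho'(\lambda)| .$$

Since $r\ge3$, we have $\mathbb EX^{-1}\le3/(2\lambda)$ and $\mathbb EX^{-2}\le9/(2\lambda^2)$. Equations (17) and (25) therefore imply

$$R_k^-(\lambda)\ge\rho(\lambda)+|\rho'(\lambda)|\,\frac\lambda k\Big(1-\frac Ck-\frac{C\lambda}{k^3}\Big).\tag{26}$$

Let $k\ge2$ and $\eta=\eta_k^-(\lambda)$. Theorem 2.1 gives $\eta\le1/k$. The function $\rho$ is convex and $A^2|\rho'(A)|$ is increasing, so

$$R_k^-(\lambda)-\rho(\lambda)\le\eta\lambda\,|\rho'((1-\eta)\lambda)|\le\eta\lambda\,(1-1/k)^{-2}|\rho'(\lambda)| .$$

Comparison with (26) proves (6). The case $k=1$ is trivial.

By (6), there is an absolute constant $C_0$ such that $\eta_k^-\ge1/(2k)$ whenever $k\ge C_0\lambda^{1/3}$. Any smaller $k$ has a multiple between $C_0\lambda^{1/3}$ and $2C_0\lambda^{1/3}$. Monotonicity under multiples gives the lower bound in (5).

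### 6.2 A single-copy procedure

Count photons on $m=\lceil N\sqrt a\rceil$ copies to obtain $\tau$. Apply heterodyne to $m'=\lceil N\lambda^{-1/3}\rceil$ further copies, and let $\hat c$ be the mean of the squared outcomes. Each outcome $z$ is centered complex Gaussian with $\mathbb Ez^2=c$ and $\mathbb E|z|^2=1+t$. Thus

$$\mathbb E|\hat c|^2=u+\frac{2(1+t)^2}{m'},\qquad \mathbb E|\hat c-c|^4\le\frac{C(1+t)^4}{m'^2}.$$

On each of the remaining $N'$ copies, measure $\overline{\hat c}\,b^2+\hat c\,(b^\dagger)^2$. Let $G$ be the mean outcome, and use the decision

$$Y=2\tau^2+G-|\hat c|^2 .$$

Given $\hat c$, the mean of $G-|\hat c|^2$ is $u-|\hat c-c|^2$. The second moment of one outcome is at most

$$|\hat c|^2(6u+2F+4t+2)\le|\hat c|^2(2+4t+8F).$$

Using $F^2\ge8t^2u$, $F\ge2t^2$ and $F\ge u$, we obtain, uniformly for $t\ge a$ and $a\le1$,

$$\mathbb E\Big(\frac{G-|\hat c|^2-u}{F}\Big)^2\le\frac1{4N'a^2}+\frac C{N'a}+\frac C{N'm'a^4}+\frac C{m'^2a^4}.\tag{27}$$

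By (24), the remaining error $2(\tau^2-t^2)/F$ has second moment $O((ma)^{-1})$. Letting $a\to0$ gives

$$R_k^+(\lambda)\le R_1^+(\lambda)\le\frac{1+C\lambda^{-1/3}}{4\lambda}.$$

In terms of (3), this says

$$\sqrt{1-\eta_k^+}\ge(1+C\lambda^{-1/3})^{-1/2}-\frac1{2\sqrt\lambda}.$$

Hence $\eta_k^+\le C\lambda^{-1/3}$. The bound $\eta_k^+\le1/k$ is part of Theorem 2.1, so Theorem 2.3 is proved.

## 7 Consequences and limits

The two optimality statements in [9] require different resources. The critical curve needs unbounded blocks, by Corollary 2.2. The high-information constant needs no joint measurement. Indeed, run the procedure of Section 6.2 with $\lambda$ replaced by $Na^2\to\infty$, while $a\to0$. Equations (24) and (27), with the unrestricted lower bound of [9, Theorem 2.2], give $Na^2R_1(N,a)\to1/4$. Adaptive single-copy measurements thus retain the whole factor-sixteen advantage over heterodyne.

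The choice of block observable matters. One could instead measure the unbiased quartic observable $T_k$ of [9] on every block. By the variance formula [9, (18)], $N/2$ times its block average has limiting variance $x+3\lambda/(k+2)$ on the boundary family of Section 4.1. The count $I$ has background $\lambda/k$, which is smaller for every $k\ge2$, by a factor tending to three.

We have not determined the exponentially small term in (4), or proved that $R_k^-=R_k^+$. The constants are not optimized, and for small $k$, including $k=1$, the exact critical risk remains open. The lower bounds concern a partition fixed in advance. They do not cover adaptively chosen block sizes or quantum memory carried between blocks.
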